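# Existence theorems for monotone systems with independent constraints on strains and stresses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an existence theorem for equilibrium problems whose pointwise maximal monotone law controls both the strain and the stress in $L^1$ only. We assume a safe load condition and one of two structural inequalities. No potential, rate of growth or continuity in the space variable is required. The strain and the stress are finitely additive measures whose regular parts obey the law and whose singular parts obey a dissipation inequality. For two classes of homogeneous bodies we obtain Radon measure solutions and a uniqueness statement. An example, with an abstract space of strains, shows that the structural hypothesis cannot be omitted.

## 1. Introduction

Naniewicz [14] studied the system

$$
\begin{aligned}
&\langle L^*\sigma-f,v-u\rangle+\varphi(v)-\varphi(u)\ge0\quad\forall v,\\
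&\langle\eta-\sigma,A\sigma-Lu\rangle+\psi(\eta)-\psi(\sigma)\ge0\quad\forall\eta,
\end{aligned}\tag{1.1}
$$

in which $\varphi$ constrains the deformation of a body and $\psi$ constrains its stress. His existence theorem works in reflexive spaces and assumes that a sum of two subdifferentials is maximal monotone. For pointwise convex constraints this fails in general, because plastic strains and reaction stresses concentrate, [8], [10], [11], [18].

Convex duality in $L^\infty$, [17], handles concentrations caused by a part of the law which has a potential. For related results see [1], [12]. Non-potential laws with bounded strain are treated in [2], where additional structure gives an integrable stress. Non-potential superlinear laws are treated in [4], [6], under a doubling condition or a density assumption. We know of no general theorem for a non-potential graph along which strain and stress can both concentrate. In that case the two fields cannot be multiplied, so the solution cannot serve as a test function in Minty's argument.

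We prove such a theorem (Theorem 4.1) under the safe load condition (A.4) and the structural condition (A.5). The solution is a pair of finitely additive measures and satisfies an energy inequality. We do not claim uniqueness or energy equality in this generality. Section 5 applies the theorem to (1.1) with two pointwise convex constraints. Section 6 gives Radon measure solutions for homogeneous bodies with continuous safe data. It covers periodic bodies, without (A.5), and clamped star-shaped bodies with a class of laws from Section 5. Section 7 constructs a strictly monotone, superlinearly coercive problem with no solution. Its space of strains is not a space of gradients.

The proof of Theorem 4.1 adds to the problem a transfinite sequence of inequalities, each of which excludes one defective weak limit. The underlying idea, to extend a dissipative relation instead of proving that it is maximal, goes back to Phillips [15]. We also use ideas of Minty [13], Debrunner and Flor [7], and Fitzpatrick [9].

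## 2. Notations

The letter $M$ denotes positive constants and $h$ nonnegative integrable functions. Both may change from line to line. Conditions depending on $x$ are required for almost every $x$.

(A.1) $(X,m)$ is a complete finite measure space with $L^1$ separable. For $z=(e,\tau)$ and $z'=(e',\tau')$ in $Z=\mathbb R^d\times\mathbb R^d$ we put

$$Q(z)=e\cdot\tau,\qquad B(z,z')=e\cdot\tau'+e'\cdot\tau,\qquad W(z)=|z|+|Q(z)|.$$

Thus $Q(z-z')=Q(z)+Q(z')-B(z,z')$. For $z\in L^2(X;Z)$ we put $q(z)=\int Q(z)\,dm$.

(A.2) $V$ is any linear subspace of $L^\infty(X;\mathbb R^d)$ (compatible strains), and

$$S=\Big\{s\in L^\infty(X;\mathbb R^d):\int s\cdot v\,dm=0\ \ \forall v\in V\Big\},\qquad \mathcal N=V\times S.$$

Note that $q=0$ on $\mathcal N$.

(A.3) $G(x)\subset Z$ is a maximal monotone set. By [13], for each $y\in\mathbb R^d$ it contains exactly one point $J(x,y)=(e,\tau)$ with $e+\tau=y$, and $J(x,\cdot)$ is a nonexpansive map onto $G(x)$. We assume that $J(\cdot,y)$ is measurable. By $\mathcal G$ we denote the set of $z\in L^2(X;Z)$ with $z(x)\in G(x)$ a.e.

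(A.4) The datum $z_0=(e_0,\tau_0)\in L^\infty(X;Z)$ is *safe*: for some $c>0$,

$$Q(z-z_0(x))\ge c|z|-h(x),\qquad\forall z\in G(x).$$

(A.5) One of the following inequalities, the same one for almost all $x$, holds for all $z,z'\in G(x)$:

$$\text{(a)}\quad \tau\cdot e'\le M\big(W(z)+W(z')\big)+h(x),$$

$$\text{(b)}\quad -B(z,z')\le M\big(W(z)+W(z')\big)+h(x).$$

Remark 2.1. Condition (a) is a relative of the condition of Brezis and Haraux [3]. It holds if the domains, or the ranges, of the graphs are uniformly bounded. By cyclic monotonicity it holds for subdifferentials whose graphs have a bounded measurable selection.

Condition (b) holds whenever $G(x)=-G(x)$, since then $Q(z+z')\ge0$. An example is $\tau\in\partial\Phi(e)+Te$, where $T$ is skew and $\Phi$ is even, convex and lower semicontinuous. Here $Q(z)=\Phi(e)+\Phi^*(\tau-Te)$. Hence all small data are safe if $0$ is interior to the domains of $\Phi$ and $\Phi^*$.

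Elements of $(L^\infty)^*$ are called *charges* and are printed in bold type. By the Yosida–Hewitt theorem [20], a charge $\boldsymbol\nu$ is uniquely the sum of a *regular part* in $L^1$ and a *singular part* $\boldsymbol\nu^s$. The latter vanishes outside each member of some decreasing sequence of sets whose measures tend to $0$. The decomposition is linear and commutes with multiplication by bounded functions. Both parts of a nonnegative charge are nonnegative.

## 3. The primal problem and the relaxed problem

The primal problem (P) is to find $z=(e,\tau)\in\mathcal G$ such that $e-e_0$ lies in the $L^2$-closure of $V$ and $\tau-\tau_0$ is orthogonal to $V$. We relax it so as to allow concentrations.

DEFINITION 3.1. A *state* is a pair of charges $(\mathbf z,\boldsymbol\mu)$, $\mathbf z=(\mathbf e,\boldsymbol\tau)$, which is the weak* limit of a net $(z_\alpha,Q(z_\alpha))$ with $z_\alpha\in\mathcal G$. Its regular part is denoted by $(z,w)$, and $D=w-Q(z)$ is its *defect*. For $\ell\in L^\infty(X;Z)$ we put

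$$\boldsymbol\mu_\ell=\boldsymbol\mu-B(\mathbf z,\ell)+Q(\ell)=\lim Q(z_\alpha-\ell).$$

The state is *balanced* if

$$\langle\boldsymbol\mu_\ell,1\rangle\le0,\qquad\forall\ell\in z_0+\mathcal N.\tag{3.1}$$

The left side of (3.1) is affine on $z_0+\mathcal N$. So (3.1) is equivalent to compatibility, equilibrium and an energy inequality:

$$\langle\mathbf e-e_0,s\rangle=0\ \ \forall s\in S,\qquad\langle\boldsymbol\tau-\tau_0,v\rangle=0\ \ \forall v\in V,\qquad\langle\boldsymbol\mu_{z_0},1\rangle\le0.\tag{3.2}$$

DEFINITION 3.2. A *solution of the relaxed problem* (R) is a balanced state such that $z(x)\in G(x)$ and $w=Q(z)$ a.e.

Each $z\in\mathcal G$ defines the state $(z,Q(z))$. In this way every solution of (P) solves (R).

LEMMA 3.3. *Let $(z,w)$ and $(z',w')$ be the regular parts of two states.*

(i) *Let $b,\beta,\gamma$ be measurable, with $B(\zeta,b)+\beta Q(\zeta)+\gamma\ge0$ for all $\zeta\in G(x)$. Then $B(z,b)+\beta w+\gamma\ge0$ a.e.*

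(ii) *Let $T$ be a bilinear form with $T(\zeta,\zeta')\le M(Q(\zeta)+Q(\zeta'))+h$ for all $\zeta,\zeta'\in G(x)$. Then $T(z,z')\le M(w+w')+h$ a.e., with the same $M$ and $h$. In particular,*

$$w+w'-B(z,z')\ge0\quad\text{a.e.}\tag{3.3}$$

(iii) $D\ge\frac12\operatorname{dist}(z,G(x))^2$ *a.e.*

Proof. (i) After division by $1+|b|+|\beta|+|\gamma|$, the coefficients are bounded. Then $B(\mathbf z,b)+\beta\boldsymbol\mu+\gamma$ is a limit of nonnegative functions, so its regular part is nonnegative.

(ii) Apply (i) with $\zeta'=J(x,y)$, $y\in\mathbb Q^d$. By continuity, for almost every $x$,

$$T(z,\zeta')\le M(w+Q(\zeta'))+h,\qquad\forall\zeta'\in G(x).\tag{3.4}$$

Now apply (i) to the second state. By monotonicity we may take $T=B$, $M=1$, $h=0$, which gives (3.3).

(iii) For this choice, (3.4) reads $D+Q(z-\zeta')\ge0$. For $\zeta'=J(x,e+\tau)$ we have $Q(z-\zeta')=-\frac12|z-\zeta'|^2$. ■

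Thus a balanced state solves (R) exactly when $D=0$.

Call $\ell\in L^\infty(X;Z)$ *admissible* if $Q(\zeta-\ell(x))\ge-h(x)$ for all $\zeta\in G(x)$.

PROPOSITION 3.4. *Every solution of* (R) *has the following properties.*

(i) *For every admissible $\ell=(\bar e,\bar\tau)$,*

$$\int(\tau-\tau_0)\cdot(e-e_0)\,dm+\langle\mathbf e^s,\bar\tau-\tau_0\rangle+\langle\boldsymbol\tau^s,\bar e-e_0\rangle\le0.\tag{3.5}$$

(ii) *If $z_0+(0,y)$ is admissible for all $y\in\mathbb R^d$, then $\mathbf e^s=0$. If $z_0+(y,0)$ is admissible for all $y$, then $\boldsymbol\tau^s=0$.*

(iii) *If* (P) *has a solution $\ell\in z_0+\mathcal N$, then $Q(z-\ell)=0$ a.e.*

Proof. For admissible $\ell$ we have $\boldsymbol\mu_\ell+h\ge0$. Taking singular parts gives $\boldsymbol\mu_{z_0}^s\ge B(\mathbf z^s,\ell-z_0)$. Together with (3.2) this gives (i). Letting $y$ run through all multiples of the coordinate vectors gives (ii).

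In (iii), the charge $\boldsymbol\mu_\ell$ is nonnegative, so it vanishes by (3.1). Its regular part is $Q(z-\ell)$. ■

Inequality (3.5) is a weak form of the principle of maximal dissipation for the two singular parts.

## 4. Existence theorem

THEOREM 4.1. *Under hypotheses* (A.1)–(A.5), *problem* (R) *has a solution.*

Replacing $G(x)$ by $G(x)-z_0(x)$ preserves the hypotheses, since $z_0$ is bounded. So in this section we take $z_0=0$. Then

$$Q(z)+h\ge c|z|\quad\text{and}\quad W(z)\le MQ(z)+h\qquad\text{on }G(x).\tag{4.1}$$

Hence $W$ may be replaced by $Q$ in (A.5). Hypothesis (A.5) is used only in Lemma 4.6.

Call a subset of $L^2(X;Z)$ *$\epsilon$-antitone* if $q(\ell-\ell')\le\epsilon$ for any two of its elements. The first lemma is a variant of the Debrunner–Flor lemma.

LEMMA 4.2. *If $\{\ell_1,\dots,\ell_N\}$ is $\epsilon$-antitone, where $\epsilon>0$, then there is $z\in\mathcal G$ with $q(z-\ell_i)\le\epsilon$ for all $i$.*

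Proof. We have $\frac12|J(x,0)|^2=-Q(J(x,0))\le h$. So $y\mapsto J(\cdot,y(\cdot))$ maps $L^2$ continuously into $\mathcal G$.

For $\lambda$ in the unit simplex put $\ell_\lambda=(e_\lambda,\tau_\lambda)=\sum\lambda_i\ell_i$ and $z_\lambda=J(\cdot,e_\lambda+\tau_\lambda)$. Then $q(z_\lambda-\ell_\lambda)\le0$, and

$$\sum_i\lambda_iq(z_\lambda-\ell_i)=q(z_\lambda-\ell_\lambda)+\tfrac12\sum_{i,j}\lambda_i\lambda_jq(\ell_i-\ell_j)\le\epsilon.$$

Thus each $\lambda$ belongs to the closed set $\{\lambda:q(z_\lambda-\ell_i)\le\epsilon\}$ for some $i$ with $\lambda_i>0$. By the Knaster–Kuratowski–Mazurkiewicz lemma these sets have a common point. ■

DEFINITION 4.3. A *cut* $\Gamma$ consists of a decreasing sequence of nonempty sets $\Gamma^n\subset L^2(X;Z)$, a measurable field $b_\Gamma$, and a decreasing sequence of measurable sets $E^n_\Gamma$ with $m(E_\Gamma^n)\to0$. We require that, outside $E_\Gamma^n$, the field $b_\Gamma$ be bounded and every element of $\Gamma^n$ equal $b_\Gamma$.

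Each $\ell\in\mathcal N$ is regarded as the cut with $\Gamma^n=\{\ell\}$ and $E^n_\Gamma=\emptyset$. A *family* consists of all these cuts and at most countably many others.

A family $\mathcal F$ is *consistent* if, for every finite $\mathcal H\subset\mathcal F$ and every $n$, one can choose fields $\ell_\Gamma\in\Gamma^n$, $\Gamma\in\mathcal H$, which form a $1/n$-antitone set.

A state is *subordinate* to $\mathcal F$ if it is defined by a net $z_\alpha$ with the following property. For every finite $\mathcal H\subset\mathcal F$, every $n$ and all sufficiently large $\alpha$, there are fields $\ell_{\Gamma,\alpha}\in\Gamma^n$, $\Gamma\in\mathcal H$, which together with $z_\alpha$ form a $1/n$-antitone set.

The family $\mathcal N$ is consistent. A state subordinate to a family is subordinate to every smaller family, and it is balanced.

LEMMA 4.4. *Every consistent family has a subordinate state.*

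Proof. Direct the pairs $\alpha=(\mathcal H,n)$, with $0\in\mathcal H$, by inclusion in $\mathcal H$ and by size in $n$. For each pair choose fields by consistency, and then $z_\alpha$ by Lemma 4.2. Since $q(z_\alpha)\le1$, the net $(z_\alpha,Q(z_\alpha))$ is bounded in $L^1$ by (4.1). Take a weak* convergent subnet. ■

Call a decreasing sequence of sets $E^n$, with $m(E^n)\to0$, *exceptional* for a state if, outside each $E^n$, the singular parts vanish and $z$ is bounded. Every state has such a sequence.

The next lemma is the main step. It removes the oscillations of a net but retains its concentrations.

LEMMA 4.5. *Let a state with regular part $(z,w)$ and defect $D$ be subordinate to $\mathcal F$. Then there is a cut $\Gamma$ such that $\mathcal F\cup\{\Gamma\}$ is consistent, and the regular part $(z',w')$ of every state subordinate to $\mathcal F\cup\{\Gamma\}$ satisfies*

$$\int\big(w+w'-B(z,z')\big)\,dm\le\int D\,dm.\tag{4.2}$$

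Proof. Let $\Delta_1,\Delta_2,\dots$ be the cuts of $\mathcal F$ outside $\mathcal N$. Choose $k(i,n)$, increasing in $n$, such that $m(E_{\Delta_i}^{k(i,n)})\le2^{-i-n}$. Add $\bigcup_iE_{\Delta_i}^{k(i,n)}$ to the $n$-th member of an exceptional sequence for the state. We obtain an exceptional sequence $E^n$ such that, for each $\Delta\in\mathcal F$ and each $n$, we have $E_\Delta^k\subset E^n$ for large $k$. Put

$$\Gamma^n=\{\ell\in L^2:\ \ell=z\text{ outside }E^n,\ \ \ell(x)\in G(x)\cup\{z(x)\}\text{ a.e.}\},$$

with $b_\Gamma=z$ and $E_\Gamma^n=E^n$.

To prove consistency, fix a finite $\mathcal H\subset\mathcal F$ and $n$. Choose $k\ge2n$ with $E_\Delta^k\subset E^n$ for all $\Delta\in\mathcal H$. Let $z_\alpha$ be the net given by subordination. For large $\alpha$, take fields $\ell_{\Delta,\alpha}\in\Delta^k$ which form a $1/k$-antitone set with $z_\alpha$.

Let $\ell_\alpha$ equal $z_\alpha$ on $E^n$ and $z$ elsewhere. Then $\ell_\alpha\in\Gamma^n$, and

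$$q(\ell_\alpha-\ell_{\Delta,\alpha})-q(z_\alpha-\ell_{\Delta,\alpha})=\int_{X\setminus E^n}\big(Q(z)-Q(z_\alpha)+B(z_\alpha-z,b_\Delta)\big)\,dm.$$

Outside $E^n$ the field $b_\Delta$ is bounded and the singular parts vanish. So the right side tends to $-\int_{X\setminus E^n}D\,dm\le0$. For large $\alpha$, the fields $\ell_\alpha$ and $\ell_{\Delta,\alpha}$ therefore form a $1/n$-antitone set.

To prove (4.2), let $z'_\alpha$ define a state subordinate to $\mathcal F\cup\{\Gamma\}$, and fix $n$. For large $\alpha$ there is $\ell\in\Gamma^n$ with $q(z'_\alpha-\ell)\le1/n$. We have

$$Q(z_\alpha'-\ell)+D\ge0\quad\text{a.e.}$$

Where $\ell(x)\in G(x)$ this follows from monotonicity, and where $\ell=z$ it follows from (3.3). Hence

$$\int_{X\setminus E^n}\big(Q(z'_\alpha)-B(z'_\alpha,z)+w\big)\,dm\le\int D\,dm+\frac1n.$$

The integrands, extended by zero, converge weak* to a nonnegative charge. On $X\setminus E^n$ its regular part is $w'-B(z',z)+w$. Discard the singular part and let $n\to\infty$. ■

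Inequality (4.2) is useful only when the defect is integrable.

LEMMA 4.6. *Under* (A.5) *there is a consistent family $\mathcal F_0$ such that every state subordinate to it has $D\in L^1$.*

Proof. In case (b) take $\mathcal F_0=\mathcal N$. Lemma 3.3(ii), with $T=-B$ and two equal states, gives $-2Q(z)\le2Mw+h$. Since $D\ge0$, it is integrable.

Consider case (a). Fix $M$ and $h$ such that $Q\ge-h$ on $G(x)$ and $\tau\cdot e'\le M(Q(z)+Q(z'))+h$ for $z,z'\in G(x)$. By separability, there is a sequence of balanced states $(\mathbf z_j,\boldsymbol\mu_j)$ whose regular parts $(z_j,w_j)$ are $L^1$-dense among the regular parts of all balanced states. Let $E^n_j$ be exceptional for the $j$-th state.

Let $\Gamma^n_j$ consist of the fields $(\bar e,0)$, where

$$\bar e=e_j\ \text{ outside }E_j^k,\qquad\bar e=\tilde e\ \text{ on }E^k_j,\tag{4.3}$$

for some $k\ge n$ and some $\tilde z=(\tilde e,\tilde\tau)\in\mathcal G$ with $q(\tilde z)\le1$. These sets define a cut $\Gamma_j$. Put $\mathcal F_0=\mathcal N\cup\{\Gamma_1,\Gamma_2,\dots\}$.

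The form $q$ vanishes on the difference of any two fields $(\bar e,0)$. For $(v,s)\in\mathcal N$ we have

$$q\big((\bar e,0)-(v,s)\big)=-\int\bar e\cdot s\,dm.$$

Take $k=n$ in (4.3), and let $\tilde z$ run through a net defining the $j$-th state. Eventually $q(\tilde z)\le1$, and $\int\bar e\cdot s\,dm\to\langle\mathbf e_j,s\rangle=0$. Hence $\mathcal F_0$ is consistent.

Now let $z_\alpha$ define a state subordinate to $\mathcal F_0$, with regular part $(z,w)$. Fix $j$ and $n$. For large $\alpha$ we have $q(z_\alpha)\le1$ and $q(z_\alpha-(\bar e,0))\le1$ for some $\bar e$ as in (4.3). It follows that

$$-\int\tau_\alpha\cdot\bar e\,dm\le1+\|h\|_1.$$

Let $\bar w$ equal $w_j$ outside $E_j^k$ and $Q(\tilde z)$ on $E_j^k$. Since $\boldsymbol\mu_j+h\ge0$ and $\langle\boldsymbol\mu_j,1\rangle\le0$, we have $w_j+h\ge0$ and $\int(w_j+h)\,dm\le\|h\|_1$. Therefore $\int\bar w\,dm\le1+2\|h\|_1$.

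By (A.5a) and Lemma 3.3(ii), the function

$$M\big(Q(z_\alpha)+\bar w\big)+h-\tau_\alpha\cdot\bar e$$

is nonnegative. By the preceding estimates, its integral is at most a constant $M_1$ independent of $j,n,\alpha$. Restrict it to $X\setminus E_j^n$, pass to the limit in $\alpha$, discard the singular part, and let $n\to\infty$. We get

$$\int\big(M(w+w_j)+h-\tau\cdot e_j\big)\,dm\le M_1,$$

with a nonnegative integrand.

The state is balanced, so some sequence of the pairs $(z_j,w_j)$ converges a.e. to $(z,w)$. By Fatou's lemma, $2Mw+h-Q(z)$ is integrable. Hence so is $D$. ■

Proof of Theorem 4.1. We use recursion over the countable ordinals $\xi$. Suppose that cuts $\Gamma_\eta$, $\eta<\xi$, have been chosen, and put

$$\mathcal F_\xi=\mathcal F_0\cup\{\Gamma_\eta:\eta<\xi\}.$$

This is a family, since $\xi$ is countable. It is consistent at successor stages by Lemma 4.5, and at limit stages because consistency concerns only finite subsets. By Lemma 4.4 choose a subordinate state, with regular part $P_\xi=(z_\xi,w_\xi)$ and defect $D_\xi$. Let $\Gamma_\xi$ be the cut provided by Lemma 4.5. Lemmas 4.5 and 4.6 give

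$$\int\big(w_\xi+w_\eta-B(z_\xi,z_\eta)\big)\,dm\le\int D_\xi\,dm<\infty\qquad\text{for }\xi<\eta.\tag{4.4}$$

For some $\xi$, the point $P_\xi$ lies in the $L^1$-closure of $\{P_\eta:\eta>\xi\}$. Otherwise, for each $\xi$, we could choose a member of a fixed countable base of $L^1$ containing $P_\xi$ and no later point. These members would be distinct, whereas there are uncountably many $\xi$.

For such a $\xi$, take $\eta_i>\xi$ with $P_{\eta_i}\to P_\xi$ a.e. The integrands in (4.4) are nonnegative by (3.3), and they converge to $2D_\xi$. Fatou's lemma gives

$$2\int D_\xi\,dm\le\int D_\xi\,dm<\infty.$$

Hence $D_\xi=0$. By Lemma 3.3(iii), the $\xi$-th state solves (R). ■

## 5. Constraints on strains and stresses

We now specialize the graph. The assumptions are as follows.

(A.6) $K(x)$ and $\Sigma(x)$ are measurable multifunctions with nonempty closed convex values in $\mathbb R^d$. The map $A(x,\sigma)$, written $A\sigma$, is measurable in $x$, and continuous and monotone in $\sigma$. For every $R$ there is $h_R\in L^1$ such that

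$$\sigma\cdot A\sigma\ge R(|\sigma|+|A\sigma|)-h_R(x),\qquad\forall\sigma\in\mathbb R^d.$$

Call a stress field *supportable* if it equals $\bar\sigma+\bar r$, where $\bar\sigma,\bar r\in L^\infty$, $\bar\sigma(x)\in\Sigma(x)$, and $\bar r(x)\cdot e\le h(x)$ for all $e\in K(x)$.

(A.7) $z_0\in L^\infty$, and for all sufficiently small $y\in\mathbb R^d$ we have $e_0(x)+y\in K(x)$ and $\tau_0+y$ is supportable.

(A.8) One of the following holds:

(a) $\sigma\cdot A\sigma'\le M(\sigma\cdot A\sigma+\sigma'\cdot A\sigma')+h(x)$ for all $\sigma,\sigma'\in\Sigma(x)$;

(b) $A$ is odd in $\sigma$, $K=-K$ and $\Sigma=-\Sigma$.

Condition (A.7) is a strict, convex counterpart of the necessary condition in [14], Proposition 6.1. By Young's inequality, (A.8a) holds if $\Phi(x,\sigma)+\Phi^*(x,A\sigma)\le M\sigma\cdot A\sigma+h$ for some nonnegative convex $\Phi(x,\cdot)$ vanishing at $0$. It also holds if the sets $\Sigma(x)$ are uniformly bounded.

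Let $G(x)$ be the set of pairs $(e,\tau)$ such that

$$\tau=\sigma+r,\qquad e=A\sigma+p,\qquad r\in N_{K(x)}(e),\qquad p\in N_{\Sigma(x)}(\sigma)\tag{5.1}$$

for some $\sigma,r,p$. Here $N$ denotes the normal cone, which is empty outside the set. With $e=Lu$ and $f=L^*\tau_0$, problem (P) is system (1.1) for the indicator functions of the two constraints, with the reaction $r$ and the plastic strain $p$ written explicitly.

THEOREM 5.1. *Assume* (A.1), (A.2) *and* (A.6)–(A.8). *Then problem* (R) *for the law* (5.1) *has a solution. Its regular part satisfies* (5.1) *a.e. with integrable $\sigma,r,p$. Inequality* (3.5) *holds for every bounded measurable selection $\bar e$ of $K$ and every supportable $\bar\tau$.*

Proof. A sum of two maximal monotone operators on $\mathbb R^d$ is maximal monotone if one of them is everywhere defined [16]. So $A+N_\Sigma$ is maximal monotone. By (A.6) it is coercive, hence surjective. Therefore $G=(A+N_\Sigma)^{-1}+N_K$ is maximal monotone.

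Relations (5.1) define a product measurable set of points $(x,e,\tau,\sigma,r,p)$. The projection and selection theorems for complete measure spaces ([5], Chapter III) show that $J(\cdot,y)$ is measurable. They also give measurable $\sigma,r,p$ for every measurable selection of $G$.

Let $\bar e$ and $\bar\tau=\bar\sigma+\bar r$ be as in the statement. For $z\in G(x)$,

$$Q\big(z-(\bar e,\bar\tau)\big)=(\sigma-\bar\sigma)\cdot(A\sigma-\bar e)+(\sigma-\bar\sigma)\cdot p+r\cdot(e-\bar e)-\bar r\cdot(e-\bar e).\tag{5.2}$$

By (A.6), the first term is at least $\frac12\sigma\cdot A\sigma-h$, which has an integrable lower bound. The second and third terms are nonnegative, and the last is at least $-h$. So $(\bar e,\bar\tau)$ is admissible.

By (A.7), $z_0+\zeta$ is thus admissible when $\zeta$ is a small positive or negative multiple of a coordinate vector of $Z$. For these $\zeta$ we get $Q(z-z_0)\ge B(z-z_0,\zeta)-h$. Taking the maximum over finitely many of them proves (A.4).

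Next take $(\bar e,\bar\tau)=z_0$ in (5.2). Each of the first three terms is at most $MW(z)+h$. We obtain upper bounds of this form successively for

$$\sigma\cdot A\sigma,\qquad|\sigma|+|A\sigma|,\qquad|p|+|r|,\qquad\sigma\cdot p,\qquad r\cdot e.\tag{5.3}$$

For $z,z'\in G(x)$, the normality relations give

$$\tau\cdot e'=\sigma\cdot A\sigma'+\sigma\cdot p'+r\cdot e'\le\sigma\cdot A\sigma'+\sigma'\cdot p'+r\cdot e.$$

Hence (A.8a) implies (A.5a). Condition (A.8b) gives $G=-G$, and so implies (A.5b).

Theorem 4.1 and Proposition 3.4 now apply. Since $W(z)\in L^1$ for a solution, the bounds for (5.3) show that $\sigma,r,p$ are integrable. ■

It remains to recover the displacement. As in [14], this uses a lower bound for $L$. Let $X=\Omega\subset\mathbb R^n$, $n\ge2$, be bounded and open, and let $\varepsilon$ denote the symmetric gradient. Let $e_0=\varepsilon(u_0)$ with $u_0$ Lipschitz. Let $V=\varepsilon(U)$, where $U$ is a linear space of Lipschitz vector fields satisfying

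$$\|v\|_{L^{n/(n-1)}}\le M\|\varepsilon(v)\|_{L^1},\qquad\forall v\in U.\tag{5.4}$$

This holds for $U=C_c^\infty(\Omega;\mathbb R^n)$ on any such $\Omega$. On a connected Lipschitz domain it also holds for fields vanishing on a fixed part of the boundary with positive area ([18], Chapter II).

PROPOSITION 5.2. *In this setting, for every balanced state there is a net $u_\alpha\in u_0+U$ such that $\varepsilon(u_\alpha)\to\mathbf e$ weak\* and $u_\alpha\to u$ weakly in $L^{n/(n-1)}$. In particular, $u$ has bounded deformation, and $\varepsilon(u)=\mathbf e$ as distributions in $\Omega$.*

Proof. By (3.2), $\mathbf e-e_0$ belongs to the annihilator of $S$. This annihilator is the bidual of $V$, equipped with the $L^1$ norm. By Goldstine's theorem, $\mathbf e-e_0$ is the weak* limit of an $L^1$-bounded net $\varepsilon(v_\alpha)$, $v_\alpha\in U$. By (5.4), a subnet of $v_\alpha$ converges weakly. ■

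## 6. Homogeneous case

Restricting a state to continuous functions gives Radon measures $(\hat z,\hat\mu)$ on $\bar X$. Denote their Lebesgue densities by $(z^a,w^a)$ and their Lebesgue singular parts by $(\hat z^s,\hat\mu^s)$. In general $z^a$ need not equal the regular part of the charge $\mathbf z$. We show that it obeys the law in two cases.

(I) $X$ is the torus $\mathbb T^n$, and $V$ is the image of the smooth periodic fields under a linear differential operator with constant coefficients. The graph $G$ is any maximal monotone set, independent of $x$, for which (A.4) holds.

(II) $X=\Omega$ is star-shaped with respect to a ball, in the setting of Proposition 5.2 with $U=C_c^\infty(\Omega;\mathbb R^n)$. The law is (5.1), with $A,K,\Sigma$ independent of $x$, and (A.6), (A.7), (A.8a) hold.

THEOREM 6.1. *Assume* (I) *or* (II), *and let $z_0$ be continuous on $\bar X$. Then balanced states exist, and each of them satisfies*

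$$z^a(x)\in G,\qquad w^a=Q(z^a)\quad\text{a.e.}$$

*Any two balanced states satisfy $Q(z^a-z'^a)=0$ a.e. For the law* (5.1) *with $A$ strictly monotone, the stress $\sigma$ corresponding to $z^a$ is therefore unique.*

Proof. Balanced states exist by Lemma 4.4, applied to $\mathcal N$.

Let $\mathcal C$ be the closed convex hull of $\{(\zeta,Q(\zeta)):\zeta\in G\}$. Affine inequalities valid on $\mathcal C$ pass to the measures $(\hat z,\hat\mu)$, so $(z^a,w^a)\in\mathcal C$ a.e. On $\mathcal C\times\mathcal C$ we have $w+w'-B(z,z')\ge0$. By maximality, a point of $\mathcal C$ with $w=Q(z)$ has $z\in G$.

It therefore suffices to prove, for any two balanced states, possibly equal, that

$$\int\big(w^a+w'^a-B(z^a,z'^a)\big)\,dx\le0.\tag{6.1}$$

The assertion about $\sigma$ then follows because (5.1) gives $Q(z-z')\ge(\sigma-\sigma')\cdot(A\sigma-A\sigma')$.

The two energy inequalities yield

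$$\hat\mu(\bar X)+\hat\mu'(\bar X)\le I:=\int_{\bar X}B(z_0,d\hat z+d\hat z')-2q(z_0).\tag{6.2}$$

*Case* (I). Let the index $t$ denote convolution with a standard mollifier $\rho_t$. Both $V$ and $S$ are invariant under it. By (3.2), $\hat\tau_t-\tau_{0,t}$ belongs to $S$ and $\hat e_t-e_{0,t}$ is orthogonal to $S$. The same holds for the second state. Hence

$$\int B(\hat z_t-z_{0,t},\hat z'_t-z_{0,t})\,dx=0,$$

so $\int B(\hat z_t,\hat z_t')\,dx\to I$. The mollified states take values in $\mathcal C$. Fatou's lemma, applied to $\hat\mu_t+\hat\mu'_t-B(\hat z_t,\hat z'_t)\ge0$, and (6.2) give (6.1).

*Case* (II). Let the ball have centre $0$ and radius $2\kappa$. For a measure $\nu$ on $\mathbb R^n$ now put

$$\nu_t(x)=\int\rho_{\kappa t}\big((1+t)x-y\big)\,d\nu(y).$$

If $\nu$ is supported in $\bar\Omega$, then $\nu_t$ has compact support in $\Omega$.

Extend $e_0$ to a bounded, uniformly continuous, $K$-valued function on $\mathbb R^n$, using the nearest point projection onto $K$. Extend $\hat e'$ and $e'^a$ by $e_0$ outside $\bar\Omega$. Then $\hat e'_t(x)\in K$ for every $x$.

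By Proposition 5.2, $\hat e'-e_0$ is the symmetric gradient in $\mathbb R^n$ of the zero extension of $u'-u_0$. Hence $\hat e'_t-e_{0,t}\in V$. Testing equilibrium with this field, and using the continuity of $z_0$, we get

$$\lim_{t\to0}\int_{\bar\Omega}\hat e'_t\cdot d\hat\tau=I_1:=\int_{\bar\Omega}e_0\cdot d\hat\tau+\int_{\bar\Omega}\tau_0\cdot d\hat e'-q(z_0).\tag{6.3}$$

Let $H_1$ and $H_2$ be the support functions of the range of $G$ and of $K$. They act on measures in the usual way, by homogeneity. By (5.2), every constant in $K\times\operatorname{Range}G$ is admissible. Taking Lebesgue singular parts, and then a supremum over a countable dense set of these constants, gives

$$\int H_1(\hat e^s)+\int H_2(\hat\tau^s)\le\hat\mu^s(\bar\Omega).\tag{6.4}$$

Both integrals are finite, since support functions have linear minorants. The same holds for the second state.

Split the integral on the left of (6.3) into three terms. Since $\hat e'_t\in K$ and $\tau^a$ lies in the closed convex hull of $\operatorname{Range}G$,

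$$\int\hat e'_t\cdot d\hat\tau^s\le\int H_2(\hat\tau^s),\qquad\int_\Omega\tau^a\cdot(\hat e'^s)_t\,dx\le(1+t)^{-n}\int H_1(\hat e'^s).$$

For the third term, use (A.4) and (A.5a) at one point of $\Omega$. They give an affine function $\Lambda$ such that $\tau\cdot e'\le\Lambda(z,w)+\Lambda(z',w')$ on $\mathcal C\times\mathcal C$. As $e_0$ is bounded, there is a nonnegative $g\in L^1(\mathbb R^n)$ with

$$\tau^a(x)\cdot e'^a(y)\le g(x)+g(y)\qquad\text{for a.e. }(x,y)\in\Omega\times\mathbb R^n.$$

Thus $\tau^a\cdot(e'^a)_t\le g+g_t$. Moreover, $g_t\to g$ and $(e'^a)_t\to e'^a$ in $L^1(\Omega)$. Fatou's lemma along an a.e. convergent sequence gives

$$I_1\le\int_\Omega\tau^a\cdot e'^a\,dx+\int H_1(\hat e'^s)+\int H_2(\hat\tau^s).$$

Interchange the states and add. By (6.4),

$$I\le\int_\Omega B(z^a,z'^a)\,dx+\hat\mu^s(\bar\Omega)+\hat\mu'^s(\bar\Omega).$$

Together with (6.2), this proves (6.1). ■

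## 7. An example

We show that (A.5) cannot be removed from Theorem 4.1, even without constraints or concentrations. The last step uses Tsirelson's argument for a stochastic equation without a strong solution [19].

THEOREM 7.1. *There are data satisfying* (A.1)–(A.4), *with $d=4$ and $z_0=0$, such that:*

(i) *each $G(x)$ is the graph of a strongly monotone bi-Lipschitz map of $\mathbb R^4$;*

(ii) *for every $R$ there is $h_R\in L^1$ with $Q(z)\ge R|z|-h_R(x)$ on $G(x)$;*

(iii) *problem* (R) *has no solution.*

Proof. *Constants.* Put $c_k=2^{-k}$ and $R_1=1$. Given $R_k$, define

$$\chi_k(r)=\min\Big\{1,\ \int_{3R_k}^{\max(r,3R_k)}\frac{c_k\,ds}{9R_k\sqrt{s^2+c_k^2}}\Big\}.$$

The integral diverges as $r\to\infty$, so we can choose $R_{k+1}$ with $\chi_k(R_{k+1}/2)=1$. Next choose an increasing sequence $\lambda_k\in[\frac12,1)$ with

$$\lambda_k^2\sqrt{R_{k+1}^2+c_k^2}>R_{k+1}.\tag{7.1}$$

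Put $\gamma_k=(1-\lambda_k^2)/4$ and $m_k=2^{-k}\gamma_k$.

*The space.* Let $y_1,y_2,\dots$ be independent and uniformly distributed on $[0,2]$. Let $X_k$ be the space of sequences $(y_k,y_{k+1},\dots)$, with $m_k$ times the completed product probability. Let $X$ be the disjoint union of the $X_k$. Functions on $X_{k+1}$ are also regarded as functions on $X_k$ which do not depend on $y_k$.

Identify $\mathbb R^4$ with $\mathbb C^2$, and write $v_k=(v_k',v_k'')$ for the restriction of a field $v$ to $X_k$. Let $V$ consist of the bounded fields satisfying

$$\sqrt{m_k}\,v_k''=\sqrt{m_{k+1}}\,v'_{k+1},\qquad k\ge1.$$

*The law.* On $X_k$ use the variables $a=\frac12\sqrt{m_k}(e+\tau)$ and $b=\frac12\sqrt{m_k}(e-\tau)$. Then

$$m_kQ(z)=|a|^2-|b|^2,\qquad m_k|z|^2=2|a|^2+2|b|^2.$$

Put $F(y,\theta)=\operatorname{dist}(y+2\theta,2\mathbb Z)\in[0,1]$. Writing $a''=r\exp(i\phi)$ with $|\phi|\le\pi$, define $G$ by

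$$b'=\lambda_k\min(|a'|,R_k)\exp(i\Theta),\qquad b''=\lambda_k\sqrt{r^2+c_k^2},\qquad\Theta=F\big(y_k,\chi_k(r)|\phi|\big).\tag{7.2}$$

The map $a\mapsto b$ is locally Lipschitz. By the definition of $\chi_k$, almost everywhere

$$R_k^2\,d\Theta^2\le8\pi^2R_k^2\chi_k'(r)^2dr^2+8R_k^2\chi_k(r)^2d\phi^2\le\frac{c_k^2}{r^2+c_k^2}\,dr^2+r^2d\phi^2.$$

Consequently,

$$\lambda_k^{-2}|db|^2\le|da'|^2+R_k^2\,d\Theta^2+\frac{r^2}{r^2+c_k^2}\,dr^2\le|da|^2.$$

So $a\mapsto b$ is a contraction of the whole space, with constant $\lambda_k$. Hence $G(x)$ is maximal monotone and $Q(z_1-z_2)\ge\gamma_k|z_1-z_2|^2$ on it. This proves (i), and (A.3) follows from the explicit formula (7.2).

Also $|b|^2\le\lambda_k^2(|a|^2+c_k^2)$. Therefore, on $X_k$,

$$Q(z)\ge\gamma_k|z|^2-\frac{2c_k^2}{m_k}\ge R|z|-\frac{R^2}{4\gamma_k}-\frac{2c_k^2}{m_k}.$$

The subtracted terms define an integrable function on $X$. This proves (ii), and hence (A.4).

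*Non-existence.* Suppose that (R) has a solution. By (ii), every bounded field is admissible, so $\mathbf z^s=0$ by Proposition 3.4.

Let $\mathbb E_k$ denote averaging over $y_k$. For bounded $g$ on $X_k$, the field whose only nonzero components are

$$s_k''=g/\sqrt{m_k},\qquad s'_{k+1}=-\mathbb E_kg/\sqrt{m_{k+1}}$$

belongs to $S$. Test (3.2) with these fields, and with the elements of $V$ whose only nonzero components are $v''_k$ and $v'_{k+1}$. We get

$$a_k''+b_k''=a'_{k+1}+b'_{k+1},\qquad\mathbb E_k(a_k''-b_k'')=b'_{k+1}-a'_{k+1}.$$

The map $a''\mapsto a''+\lambda_k\sqrt{|a''|^2+c_k^2}$ is injective. So the first equation shows that $a_k''$ and $b_k''$ do not depend on $y_k$. It follows that

$$a_k''=b'_{k+1},\qquad a'_{k+1}=b_k''.$$

By (7.2), $r=|b'_{k+1}|$ therefore satisfies

$$r=\lambda_{k+1}\min\Big(\lambda_k\sqrt{r^2+c_k^2},\ R_{k+1}\Big)\le R_{k+1}.$$

If the first entry gave the minimum, we would have $r/\sqrt{r^2+c_k^2}\ge\lambda_k^2$. By (7.1) this would force $r>R_{k+1}$. Thus $r=\lambda_{k+1}R_{k+1}$ and $\chi_k(r)=1$. The angles in (7.2) then satisfy

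$$\Theta_k=F(y_k,\Theta_{k+1}),\qquad k\ge1,\tag{7.3}$$

where $\Theta_k$ is a measurable function of $(y_k,y_{k+1},\dots)$.

For fixed $\theta$, the variable $F(y_k,\theta)$ is uniform on $[0,1]$. Since $y_k$ is independent of $\Theta_{k+1}$, every $\Theta_k$ is uniform. For fixed $y$, the map $F(y,\cdot)$ preserves the uniform distribution on $[0,1]$. As $\Theta_{k+1}$ is independent of $y_1,\dots,y_k$, iterating (7.3) shows that $\Theta_1$ is uniform conditionally on $y_1,\dots,y_k$.

Hence $\Theta_1$ is independent of $(y_1,\dots,y_k)$ for every $k$, and so of the whole sequence. But it is a function of that sequence, so it is constant. This contradicts its uniform distribution. ■
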